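# Globally Optimizing Fabrics in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization fabric is a task-independent second-order system that optimizes whichever potential is used to force it. Existing guarantees for fabrics are local. We show that this restriction is not inherent. On every closed connected Riemannian manifold of dimension at least two, there is one smooth zero-work term such that, for every Morse potential and every constant damping coefficient, the initial states that converge to a global minimizer have density one. This means that their share of the states of speed at most $R$ tends to one as $R\to\infty$. The term depends only on position and velocity. The same construction gives a collision-free, goal-independent fabric on any bounded connected free space of dimension at least two, which reaches each goal from a set of density one. We also show that no such term achieves full measure in the presence of a nondegenerate non-global minimum, and that terms preserving phase volume do not even achieve density one. These are existence results: the term is not homogeneous in velocity, and we give no upper bound on the speeds required.

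## I. Introduction

Optimization fabrics, introduced by Ratliff et al. [1], divide a reactive behavior into two parts. A potential states the task. A fabric, shared by all tasks, decides how the system moves while the potential is being minimized. The main supply of fabrics comes from adding a *zero-work* term to a mechanical system. Such a term turns the velocity without changing the energy, so it can be designed freely without losing stability.

The energy argument behind that stability cannot distinguish one minimum from another. Accordingly, the guarantees in [1] and its successors [2], [3] are local. This looks unavoidable. A fabric is fixed before the task is known, it is never given the value or the gradient of the potential, and it has no state beyond position and velocity.

We prove that a fabric can nevertheless choose the minimum. Let $\mathcal X$ be a closed connected Riemannian manifold of dimension at least two. We construct one smooth term $h$, with $\langle h(x,\dot x),\dot x\rangle=0$, such that

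$$\nabla_t\dot x+h(x,\dot x)=-\nabla\psi(x)-\beta\dot x$$

converges to a global minimizer of $\psi$ from a set of initial states of density one, for every Morse function $\psi$ and every constant $\beta>0$ (Theorem IV.2). For a general $C^2$ potential and any $\delta>0$, the final value is within $\delta$ of the minimum on a set of density one. Neither the damping nor the potential has to be small, and no bound on either is needed to build $h$. Below any chosen speed, $h$ can agree with an existing zero-work design.

This follows from a broader theorem, which says that a fabric can deliver the system to task-dependent open sets of states chosen by the designer (Theorem IV.1). We also apply it to navigation among obstacles and to other rules for choosing among minima.

The construction rests on three observations.

1. At high speed, damping makes the speed decrease monotonically, so the speed can serve as a clock.
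2. The distance covered during a short tick of that clock reveals a directional derivative of the potential.
3. A zero-work term can carry many small regions to separate destinations at once, so the position can store the readings.

An unbounded sequence of speed bands uses these facts to identify the task ever more accurately. Each band aims the system at a state from which everything below that band leads to the desired minimum.

The result concerns the capacity of fabrics and is not a practical planner. Density one is a statement about fast initial states, and the terms we build have very high gain. Section V shows that exceptional states and high speeds are both unavoidable.

### A. Related work: Routes past local minima

Navigation functions [4] remove spurious minima by redesigning the potential for each goal. They need no fast launch, but they do not minimize a given potential. Randomized potential field planning [5] and simulated annealing [6] keep the potential and add noise, in the latter case with a cooling schedule.

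Among deterministic methods, the heavy ball uses momentum to explore several minima [7]. With one degree of freedom and weak friction, each well captures it with a definite probability [8]. Generalized descent [9] and energy conserving descent [10] feed the value of the objective and a target level into the dynamics. The global behavior of the latter is argued from mixing, and hitting times have recently been computed for one-dimensional double wells [11]. We know of no earlier fixed, autonomous, passive system proved to reach exact global minimizers for all Morse potentials in a comparable sense.

Several of our tools have precedents. Zero-work steering appears in gyroscopic obstacle avoidance [12]. Energy-conserving forces that compress phase volume are mechanical models of Maxwell's demon [13], and the volume contraction of damped flows is exploited in [14]. Differential equations are known to simulate automata [15], with an unavoidable set of undecided inputs [16]. Steering a family of systems with one control is the subject of ensemble controllability [17]. Our steering proof follows the pattern of compressing cells and then moving them, as in [18], and uses fast loops as in convex integration [19]. What we add is a way to do all of this with one autonomous zero-work force, which learns an unknown function through its effect on the speed.

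## II. Conservative Specs and Tasks

Let $\mathcal X$ be a connected smooth manifold without boundary, of dimension $n\ge2$, with a complete Riemannian metric $\mathbf M$. Inner products, gradients, distances and the covariant derivative $\nabla_t$ refer to $\mathbf M$. A second metric $\mathbf M_0\le\mathbf M$ is used only to measure potentials. Two cases matter most.

- *Closed manifolds.* Here $\mathbf M$ is arbitrary and $\mathbf M_0=\mathbf M$.
- *Free spaces.* Here $\mathcal X\subset\mathbb R^n$ is bounded, connected and open, $\mathbf M_0=\mathbf I$, and $\mathbf M=\mathbf I+\partial z\,\partial z^T$ for a smooth barrier function $z$ tending to $+\infty$ at the boundary. This metric is complete because the graph of $z$ is closed in $\mathbb R^{n+1}$.

Fix a smooth $\phi$ such that $e^{(n-1)\phi}$ is integrable, and put

$$h_0(x,v)=\langle\nabla\phi,v\rangle v-|v|^2\nabla\phi .$$

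This zero-work geometry turns paths away from the ends of $\mathcal X$. On a closed manifold we take $\phi$ constant, so $h_0=0$.

**Definition II.1** (Layers). A *layer* is a $C^1$ map $h(x,v)\in T_x\mathcal X$ with $\langle h(x,v),v\rangle=0$ whose support meets each set $\{|v|\le b\}$ in a compact set.

We study the forced and damped system

$$\nabla_t\dot x+h_0(x,\dot x)+h(x,\dot x)=-\nabla\psi(x)-\beta\dot x. \tag{1}$$

In the language of [1], the left side is the conservative spec with energy $\frac12|\dot x|^2$ and zero-work modification $\mathbf M(h_0+h)$.

**Definition II.2** (Tasks). A *task* is a pair $\theta=(\psi,\beta)$, where $\beta>0$ is a constant and $\psi$ is a $C^2$ function whose value, gradient and Hessian are bounded with respect to $\mathbf M_0$. We normalize $\psi$ to vanish at a fixed base point. Let $\mathcal T_k$ be the closure, in $C^1_{\rm loc}\times\mathbb R$, of the tasks with $1/k\le\beta\le k$ and all three bounds at most $k$.

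By Arzelà–Ascoli, the $\mathcal T_k$ form an increasing sequence of compact metrizable spaces. Every task lies in all but finitely many of them. For $\theta\in\mathcal T_k$ we have $|\psi|\le k$ and $|\nabla\psi|\le k$, and $\nabla\psi$ is locally Lipschitz, uniformly in $\theta$.

Write $s=|\dot x|$. Then $|\dot s|\le\beta s+k$, so by completeness the solutions of (1) exist and stay in $\mathcal X$ for all real times. They depend continuously on $\theta\in\mathcal T_k$ and on the initial state. The total energy $H=\frac12s^2+\psi$ satisfies

$$\dot H=-\beta s^2. \tag{2}$$

We write a moving state as $(\sigma,s)$, where $\dot x=su$ and $\sigma=(x,u)$ lies in the unit tangent bundle $\Sigma$, which carries the Sasaki distance. Let $\mu$ be Liouville measure on $T\mathcal X$ weighted by $e^{(n-1)\phi}$. Scale it so that $d\mu=s^{n-1}ds\,d\omega$, with $\omega$ a probability measure on $\Sigma$.

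The vector field of (1) has $\mu$-divergence

$$-n\beta-\operatorname{div}_v h. \tag{3}$$

Indeed, the weight contributes $(n-1)\langle\nabla\phi,v\rangle$, the term $h_0$ contributes the opposite amount, and the potential contributes nothing. Liouville's formula applies to every $\theta\in\mathcal T_k$, since the field is locally Lipschitz with continuous divergence.

**Definition II.3** (Density). A measurable set $S\subset T\mathcal X$ has *density one* if

$$\frac{\mu(S\cap\{s\le R\})}{\mu\{s\le R\}}\longrightarrow1\qquad\text{as }R\to\infty .$$

The lower limit of this ratio is the *lower density* of $S$.

## III. Layers That Read the Task

### A. Speed as a clock

Along (1) we have $\dot s=-s\rho$, where

$$\rho=\rho_\theta(\sigma,s)=\beta+\frac{\langle\nabla\psi(x),u\rangle}{s}.$$

If $\theta\in\mathcal T_k$ and $s\ge2k^2$, then $\beta/2\le\rho\le3\beta/2$. In that range the speed strictly decreases, and we may use $\tau=\text{const}-s$ as the independent variable. The system becomes

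$$x'=\frac u\rho,\qquad \nabla_\tau u=-\frac{h_0+h+(\nabla\psi)^\perp}{\rho s^2}, \tag{4}$$

where $\perp$ denotes the component orthogonal to $u$. In particular, $|x'|\le2k$.

For $b\ge a\ge2k^2$, following trajectories from speed $b$ down to speed $a$ defines a homeomorphism $P^\theta_{b\to a}$ of $\Sigma$. It depends only on the part of the layer at speeds in $[a,b]$. The set $\{s\le a\}$ is forward invariant.

**Lemma III.1** (Distortion). *Let $\theta\in\mathcal T_k$ and $b\ge a\ge2k^2$. Suppose $|\operatorname{div}_vh|\le\Delta$ at speeds in $[a,b]$. Then $P^\theta_{b\to a}$ and its inverse multiply $\omega$-measures by at most $C_n(b/a)^{2k\Delta}$, where $C_n=3e^n$.*

*Proof.* The flux of $\mu$ through the level $s$ is $s^n\rho\,d\omega$. Let $T$ be the transit time of a trajectory, and let $\rho_b,\rho_a$ be the values of $\rho$ at its ends. By Liouville's formula and (3), the Jacobian of $P^\theta_{b\to a}$ is

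$$\frac{b^n\rho_b}{a^n\rho_a}\exp\Big(-n\beta T-\int_0^T\operatorname{div}_vh\,dt\Big).$$

Integrating $\dot s/s=-\rho$ gives $T\le2k\log(b/a)$ and

$$\log(b/a)-\beta T=\int_0^Ts^{-2}\,\frac{d}{dt}\psi(x(t))\,dt .$$

Since $s$ is monotone, integration by parts bounds the last integral in absolute value by $2k/a^2\le1$. Finally, $1/3\le\rho_b/\rho_a\le3$. ∎

The next lemma shows that no layer can shield an open set of states from trajectories arriving at high speed.

**Lemma III.2** (Reachability). *Let $h$ be any layer, $\theta\in\mathcal T_k$ and $a\ge2k^2$. Almost every state of speed less than $a$ lies on the forward trajectory of a state of speed $a$.*

*Proof.* The identity $\langle h,v\rangle=0$ forces $h(x,0)=0$ and makes $\partial_vh(x,0)$ skew-symmetric. So $\operatorname{div}_vh$ vanishes at rest. By the support condition, there is $s_*>0$ such that (3) is at most $-n\beta/2$ on $\{s\le s_*\}$.

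Let $Z$ be the closed set of states whose entire backward trajectory lies in $\{s\le s_*\}$. The backward flow for unit time maps $Z$ into itself and multiplies its measure by at least $e^{n\beta/2}$. Since $\mu(Z)$ is finite, it is zero.

Now suppose a backward trajectory never attains speed $a$. Its energy is bounded, so (2) gives $\int_{-\infty}^0s^2dt<\infty$. Its speed is Lipschitz in $t$, hence tends to zero as $t\to-\infty$. The state therefore lies in the image of $Z$ under the flow at some integer time. The union of these images is null. ∎

### B. Steering with zero work

Our basic building block sends different regions of $\mathcal X$ to prescribed destinations, whatever the task.

**Proposition III.3** (Steering). *There is $\kappa\in(0,1/4]$, depending only on $n$, with the following property. Put $a_k=2k^2/\kappa$. For every $k$ and every compact $C\subset\mathcal X$ there is $L=L(k,C)$ such that, given*

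- *speeds $a\ge a_k$ and $b\ge a+L$,*
- *finitely many disjoint Borel sets $A_j\subset C$,*
- *open sets $O_j\subset\Sigma$, each containing a point over $C$,*
- *a number $\varepsilon>0$,*

*there are a smooth layer, compactly supported in $\{a<s<b\}$, and a set $N\subset\Sigma$ with $\omega(N)\le\varepsilon$, such that for all $\theta\in\mathcal T_k$:*

1. *if $x\in A_j$ and $(x,u)\notin N$, then $P^\theta_{b\to a}(x,u)\in O_j$;*
2. *for each $s\in[a,b-L]$, the $\sigma$ for which the trajectory from $(\sigma,s)$ meets the support of the layer have measure at most $\varepsilon$.*

*Proof.* See the appendix. ∎

The length $L$ does not depend on the number of sets, the size of the targets or $\varepsilon$. This allows us to fix a schedule first and choose tolerances afterward.

### C. Measuring and aiming

For a subset $\mathcal G$ of a product with first factor $\mathcal K$, write $\mathcal G_\theta$ for its section over $\theta\in\mathcal K$.

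**Proposition III.4** (One stage). *Let $\mathcal K\subset\mathcal T_k$ be compact, and let $\mathcal G\subset\mathcal K\times\Sigma$ be relatively open with all sections nonempty. Let $a\ge a_k$ and $0<\varepsilon<1$. For every sufficiently large $b$ there is a smooth layer, compactly supported in $\{a<s<b\}$, such that:*

1. *for every $\theta\in\mathcal K$, we have $\omega\{\sigma:P^\theta_{b\to a}(\sigma)\notin\mathcal G_\theta\}\le\varepsilon$;*
2. *for every $\theta\in\mathcal T_k$ and $a\le s\le(1-\varepsilon)b$, the $\sigma$ for which the trajectory from $(\sigma,s)$ meets the support of the layer have measure at most $\varepsilon$.*

*Proof.* If $\mathcal K$ is empty, the zero layer works. Otherwise we proceed in four steps.

*Step 1: finitely many measurements suffice.* By compactness, there are a finite open cover $\{\mathcal U_j\}$ of $\mathcal K$ and nonempty open sets $O_j\subset\Sigma$ with $\mathcal U_j\times O_j\subset\mathcal G$. Metrize $\mathcal K$, and choose $\lambda>0$ so that every subset of diameter at most $\lambda$ lies in some $\mathcal U_j$. Call two elements *far* if their distance is at least $\lambda$.

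The far pairs form a compact set. Each is distinguished by $\beta$ or by the slope $\langle\nabla\psi(x),u\rangle$ at some $(x,u)\in\Sigma$, and these functions of $\theta$ are continuous. So $\beta$ and the slopes at a finite nonempty set of points distinguish all far pairs. List each of these points twice, as $\sigma_1,\dots,\sigma_Q$.

*Step 2: the schedule.* Choose a compact $C\subset\mathcal X$ such that:

- its interior contains the base points of the $\sigma_q$;
- each $O_j$ contains a point over $C$;
- the part of $\Sigma$ over $\mathcal X\setminus C$ has measure at most $\varepsilon/2$.

Let $L=L(k,C)$ and $b_q=b-q(L+1)$. Neither $Q$ nor $L$ depends on $b$, so for all large $b$,

$$b_{Q+1}\ge\max\{a,(1-\varepsilon)b\}. \tag{5}$$

Fix such a $b$, and put $m_q(\theta)=1/\rho_\theta(\sigma_q,b_q)$. Each listed point occurs at two different speeds, so $m_1,\dots,m_Q$ determine $\beta$ and all the listed slopes. By compactness, there is $\delta>0$ such that every far pair differs by more than $4\delta$ in some $m_q$.

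Call a list of numbers $(l_1,\dots,l_q)$ *correct for $\theta$* if $|l_i-m_i(\theta)|\le2\delta$ for all $i\le q$. The elements of $\mathcal K$ for which a given list of length $Q$ is correct all lie in a single $\mathcal U_j$.

*Step 3: taking the measurements.* Put $\varepsilon'=\varepsilon/(2Q+2)$. For $q=0,\dots,Q$ we construct a number $d_q\in[0,1)$, the layer at speeds in $[b_q-d_q,b]$, and finitely many disjoint Borel *cells* in $C$, each labeled by a list of length $q$. They will satisfy:

> $(*_q)$ For every $\theta\in\mathcal K$, outside a set of measure $\varepsilon/2+q\varepsilon'$ of initial points at speed $b$, the position at speed $b_q-d_q$ lies in a cell whose label is correct for $\theta$.

For $q=0$, take $d_0=0$ and the single cell $C$, with the empty label.

Suppose $(*_q)$ holds with $q<Q$. For each cell $A$, choose $\sigma_A=(y_A,u_A)$ with the $y_A$ distinct and interior to $C$. Take these points so close to $\sigma_{q+1}$ that

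$$\big|1/\rho_\theta(\sigma_A,b_{q+1})-m_{q+1}(\theta)\big|\le\delta/2\qquad\text{for all }\theta\in\mathcal K .$$

The layer will vanish at speeds in $[b_{q+1}-d,b_{q+1}]$, for a small $d$ to be chosen. Consider a trajectory that is within $d^2$ of $\sigma_A$ at speed $b_{q+1}$. With $h=0$, the right sides of (4) are locally bounded and $u/\rho$ is locally Lipschitz, uniformly in $\theta$. So its position $x$ at speed $b_{q+1}-d$ satisfies

$$\operatorname{dist}(x,y_A)=\frac{d}{\rho_\theta(\sigma_A,b_{q+1})}+O(d^2), \tag{6}$$

uniformly in $\theta$. It also lies in the ball $B(y_A,3kd)$. Fix $d=d_{q+1}\in(0,1)$ so small that these balls are disjoint subsets of $C$ and the error in (6) is at most $d\delta/2$.

Apply Proposition III.3 on $[b_{q+1},b_q-d_q]$, which has length at least $L$, to send each cell $A$ into the $d^2$-neighborhood of $\sigma_A$. The layer above $b_q-d_q$ is already fixed. By Lemma III.1, we can therefore take the exceptional set $N$ so small that its preimage at speed $b$ has measure at most $\varepsilon'$ for every $\theta\in\mathcal K$.

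The new cells are the nonempty sets

$$\{x\in B(y_A,3kd):\ i\delta\le\operatorname{dist}(x,y_A)/d<(i+1)\delta\},\qquad i=0,1,\dots$$

Each is labeled by the label of $A$ followed by $i\delta$. The new entry has error at most $\delta+\delta/2+\delta/2$, so $(*_{q+1})$ holds.

*Step 4: aiming.* For each final cell, choose $j$ so that $\mathcal U_j$ contains every $\theta$ for which its label is correct. Apply Proposition III.3 on $[a,b_Q-d_Q]$ to send that cell into $O_j$. By (5), this band has length at least $L$. Take the tolerance to be at most $\varepsilon$, and small enough that the preimage of $N$ at speed $b$ again has measure at most $\varepsilon'$.

The total exceptional measure is at most $\varepsilon/2+(Q+1)\varepsilon'=\varepsilon$, which proves the first claim. The second follows from part 2 of Proposition III.3, because $b_Q-d_Q-L\ge b_{Q+1}\ge(1-\varepsilon)b$. ∎

## IV. Globally Optimizing Fabrics

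### A. Programmable fabrics

We now stack the stages. Each is frozen before the next is designed. A later stage does not need the earlier ones to work well on the task at hand. By Lemma III.2, some trajectory through them reaches the target, and the later stage aims at it.

**Theorem IV.1** (Programmable fabrics). *For each $k\ge1$, let $\mathcal K_k\subset\mathcal T_k$ be compact. Let $\mathcal O_k\subset\mathcal K_k\times T\mathcal X$ be relatively open, with a state at rest in every section $\mathcal O_{k,\theta}$. Let $h_{\rm low}$ be a layer and let $\bar s>0$.*

*Then there are a layer $h$ and speeds $s_k\to\infty$ with the following properties. The layer equals $h_{\rm low}$ at speeds up to $\bar s$, and is smooth wherever $h_{\rm low}$ is. For all $\theta\in\mathcal K_k$ and $s\in I_k=[s_k,(1-2^{-k-1})s_{k+1}]$,*

$$\omega\{\sigma:\text{the trajectory from }(\sigma,s)\text{ never enters }\mathcal O_{k,\theta}\}\le(C_n+1)2^{-k}. \tag{7}$$

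*Consequently, suppose that for all large $k$ we have $\theta\in\mathcal K_k$, and that a measurable set $S$ contains every state whose trajectory enters $\mathcal O_{k,\theta}$. Then $S$ has density one. Moreover, for almost every $\sigma$, all but finitely many of the states $(\sigma,s_k)$ lie in $S$.*

*Proof.* Multiply $h_{\rm low}$ by a smooth function of the speed that equals one up to $\bar s$ and vanishes beyond $2\bar s$. Put $s_0=\max\{2\bar s,a_1\}$.

Suppose the layer has been built up to speed $s_{k-1}\ge a_k$. Let $\mathcal G$ consist of the pairs $(\theta,\sigma)\in\mathcal K_k\times\Sigma$ for which the trajectory from $(\sigma,s_{k-1})$ enters $\mathcal O_{k,\theta}$. These trajectories stay in $\{s\le s_{k-1}\}$, so later stages do not affect $\mathcal G$. The set $\mathcal G$ is open by continuous dependence, and its sections are nonempty by Lemma III.2.

Apply Proposition III.4 with $a=s_{k-1}$, $\varepsilon=2^{-k}$ and $b=s_k\ge\max\{2s_{k-1},a_{k+1}\}$, and add the resulting layer. The stages occupy disjoint speed bands that tend to infinity. Their sum with the truncated $h_{\rm low}$ is thus a layer with the stated regularity.

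Let $\theta\in\mathcal K_k$ and $s\in I_k$. By part 2 of Proposition III.4 for stage $k+1$, outside a set of measure $2^{-k-1}$ the trajectory reaches speed $s_k$ as it would with $h=0$. At speed $s_k$, the failing set has measure at most $2^{-k}$, by part 1 for stage $k$. Lemma III.1 with $\Delta=0$ now gives (7).

Let $J$ be the set of speeds above $s_1$ that lie in no $I_k$. Then

$$\int_J\frac{ds}s=-\sum_{k\ge1}\log(1-2^{-k-1})<\infty .$$

The share of $\{s\le R\}$ with speed in $J$ is $n\int_{J\cap[0,R]}(s/R)^n\,ds/s$, which tends to zero by dominated convergence. Outside $J$, the fraction of states of speed $s$ that lie outside $S$ tends to zero by (7). So $S$ has density one. The last claim follows from (7) and the Borel–Cantelli lemma. ∎

### B. One fabric for all global minima

Say that $\psi$ has an *isolated minimum value* if, for some $\delta>0$, the set $\{\psi\le\inf\psi+\delta\}$ is compact and all critical points in it are global minimizers. On a closed manifold this holds whenever $\psi$ has finitely many critical values. That includes Morse functions and, on analytic manifolds, analytic functions.

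**Theorem IV.2** (Global fabrics). *Let $\mathcal X$ be as in Section II. There is a smooth layer $h$ such that the following hold for every task $(\psi,\beta)$.*

1. *For every $\delta>0$, the initial states with $\lim_{t\to\infty}H<\inf\psi+\delta$ have density one.*
2. *If $\psi$ has an isolated minimum value, then from a set of initial states of density one, $\dot x(t)\to0$ and $x(t)$ approaches the set of global minimizers. If that set is finite, $x(t)$ converges to one of its points.*

*In particular, on a closed manifold the system converges to a global minimizer from a set of density one, for every Morse potential and every $\beta>0$.*

*Proof.* Let $\mathcal X_k$ be an increasing exhaustion of $\mathcal X$ by nonempty compact sets. Apply Theorem IV.1 with $h_{\rm low}=0$, $\mathcal K_k=\mathcal T_k$ and

$$\mathcal O_{k,\theta}=\Big\{H<\min_{\mathcal X_k}\psi+1/k\Big\}.$$

The set $\mathcal O_k$ is open because $\min_{\mathcal X_k}\psi$ is continuous on $\mathcal T_k$. Each section contains a state at rest. For a fixed task, the threshold is below $\inf\psi+\delta$ for all large $k$. Since $H$ never increases, the first claim follows.

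For the second, take $\delta$ as in the definition of an isolated minimum value. A trajectory with $H<\inf\psi+\delta$ stays in a compact set. By (2) and LaSalle's principle, its limit set is connected and consists of rest states at critical points of value below $\inf\psi+\delta$. These points are global minimizers. ∎

Any other $h_{\rm low}$ can be used in this proof. An existing zero-work design can therefore be kept unchanged up to any chosen speed.

**Corollary IV.3** (Navigation). *Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be bounded, connected and open. There is one conservative fabric on $\mathcal X$ with the following property. For every goal $x_g\in\mathcal X$ and every $\beta>0$, the system forced by $\frac12\|x-x_g\|^2$ never touches the boundary, and it converges to $x_g$ from a set of initial states of density one.*

*Proof.* Use the barrier metric of Section II, whose completeness keeps all trajectories in $\mathcal X$. The potential has an isolated minimum value, attained only at $x_g$. Apply Theorem IV.2. ∎

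The fabric can just as well be built to prefer other minima.

**Corollary IV.4** (Selection rules). *Let $\mathcal X$ be closed, and let $\mathcal U$ be a $C^2$-open set of normalized potentials. Let $x^*:\mathcal U\to\mathcal X$ be continuous, with $x^*(\psi)$ a nondegenerate local minimizer of $\psi$. There is a smooth layer for which the basin of $x^*(\psi)$ has density one, for every $C^3$ potential $\psi\in\mathcal U$ and every $\beta>0$.*

*Proof.* Let $\mathcal K_k$ consist of the elements of $\mathcal T_k$ whose potential lies in the $C^2$-closure of the $C^3$-ball of radius $k$, and has $C^2$-distance at least $1/k$ from the complement of $\mathcal U$. This set is compact in $C^2\times\mathbb R$, so the $C^1$ and $C^2$ topologies agree on it. Each task in the statement lies in $\mathcal K_k$ for all large $k$.

Let $\mathcal O_{k,\theta}$ be the basin of $x^*(\psi)$. To see that $\mathcal O_k$ is open, fix $\psi_0$. For $\psi$ near $\psi_0$, the only critical point in a fixed small closed ball around $x^*(\psi_0)$ is $x^*(\psi)$, and it is the strict minimizer on that ball. By LaSalle's principle, a state lies in the basin exactly when its trajectory is at some time inside the ball with energy below the minimum of $\psi$ on the boundary sphere. That condition is open. Apply Theorem IV.1. ∎

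For example, the rule may choose the local minimum nearest a home posture, or the one with the smallest Hessian trace, on the open set of Morse potentials where that choice is unique.

**Remark IV.5** (Damping alone suffices). On a closed manifold, the layer of Theorem IV.2 can be absorbed into the damper. Put

$$\mathbf Sw=w+\frac{\langle h,w\rangle}{\beta|v|^2}\,v,\qquad\mathbf B=\beta\,\mathbf S^*\mathbf S .$$

Since $h$ vanishes at low speed, $\mathbf B$ is smooth. Since $(\mathbf S-\mathbf I)^2=0$, it is positive definite. Also $\mathbf Bv=\beta v+h$. Thus the unmodified Riemannian system has a damped variant, in the sense of [1], that satisfies the conclusions of Theorem IV.2 for every $C^2$ potential.

## V. Limits of Task-Independent Design

Our first observation is that density one cannot be replaced by full measure, even above a threshold speed. The second is that the layer cannot preserve phase volume.

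**Proposition V.1.** *Let $h$ be any layer, let $(\psi,\beta)\in\mathcal T_k$ be a task, and let $x^\circ$ be a nondegenerate local minimizer of $\psi$.*

1. *At every speed $s\ge2k^2$, the basin of $x^\circ$ contains a nonempty open subset of $\Sigma$.*
2. *If $\operatorname{div}_vh=0$ above some speed, the basin of $x^\circ$ has positive lower density.*

*Proof.* The basin is open and contains a state at rest, so Lemma III.2 gives the first claim. For the second, choose $a\ge2k^2$ above which the divergence vanishes. The basin has some measure $p>0$ at speed $a$. By Lemma III.1, it has measure at least $p/C_n$ at every higher speed. ∎

The second part covers the classical damped system and every gyroscopic layer that is linear in the velocity. None of these satisfies Theorem IV.2.

Finally, narrow wells require high speeds, so the limit in Definition II.3 cannot be uniform over potentials.

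**Proposition V.2.** *Let $\mathcal X$ be closed. There is a constant $c_{\mathcal X}$ such that, for every layer and all $s,\beta,r>0$, some smooth potential supported in a ball of radius $r$ has the following property. Its minimum is $-1$, but at most a fraction $c_{\mathcal X}r^{n-1}(r+s/\beta)$ of the trajectories starting at speed $s$ ever meet a nonzero value.*

*Proof.* With $\psi=0$, each such trajectory has length $s/\beta$. Its $r$-neighborhood is covered by at most $1+s/(\beta r)$ balls of radius $2r$. By Fubini's theorem, some ball of radius $r$ is met by at most the stated fraction of these trajectories. Place a well of depth one inside it. All other trajectories are unchanged. ∎

## VI. Conclusions

In dimension at least two, a conservative fabric is not limited to local optimization. On a closed connected manifold, one zero-work term gives the global minimizers of every Morse potential a basin of density one, for every constant damping coefficient. Other continuous choices of nondegenerate minimum can be realized in the same way. The competing basins cannot be removed, and making them negligible requires a term that does not preserve phase volume.

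Two questions remain open. Our layers use the speed as a clock, so they are not homogeneous of degree two. We do not know whether a geometric fabric with constant damping can have the same property. We also do not know how closely the speeds required can approach the lower bound of Proposition V.2.

## Appendix: Proof of the Steering Proposition

A zero-work term cannot stop the system, but it can make the direction circle rapidly with a small bias. We use that bias to hold the system in a tube that first shrinks and then moves to the target. Throughout, $\tau=b-s\in[0,\Theta]$, where $\Theta=b-a$.

**Step 1: the constants.** For $F\in\mathbb R^n$ with $|F|\le1/2$, put

$$\gamma(\vartheta)=(\cos\vartheta,\sin\vartheta,0,\dots,0),\qquad U(F,\vartheta)=\frac{\gamma(\vartheta)+F}{|\gamma(\vartheta)+F|}.$$

For a unit vector $\nu$ and $0\le t\le1/2$,

$$\frac{d}{dt}\langle U(-t\nu,\vartheta),\nu\rangle=-\frac{1-\langle U,\nu\rangle^2}{|\gamma-t\nu|}.$$

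Hence $\langle U(-\nu/2,\vartheta),\nu\rangle\le\langle\gamma(\vartheta),\nu\rangle$, with strict inequality unless $\gamma(\vartheta)=\pm\nu$. The loop $\gamma$ has mean zero. By compactness of the sphere, there is $\kappa\in(0,1/4]$ with

$$\frac1{2\pi}\int_0^{2\pi}\langle U(-\nu/2,\vartheta),\nu\rangle\,d\vartheta\le-4\kappa\qquad\text{for all unit }\nu. \tag{8}$$

Set $L=4k(\operatorname{diam}C+2)/\kappa$. Let $C'$ be the closed neighborhood of $C$ of radius $\operatorname{diam}C+2$. It is compact by completeness.

**Step 2: reduction to balls.** Approximate each $A_j$ from inside by a compact set $A_j'$. By the Vitali covering theorem, all but an arbitrarily small volume of $\bigcup A_j'$ is covered by finitely many disjoint closed balls $\bar B(p_i,R_i)$. We take each ball centered in one $A_j'$ and disjoint from the others. We also take $R_i$ less than $1$ and less than half the injectivity radius on $C'$.

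Put into $N$ all points of $\Sigma$ over the discarded parts of the $A_j$. We can arrange that they have measure at most $\varepsilon/2$.

Each ball inherits a target $O_j$. In that target choose a point $(q_i,w_i)$, with the $q_i$ distinct and within distance $1$ of $C$. Extend $w_i$ to a smooth unit vector field near $q_i$.

**Step 3: disjoint tubes.** Join each $p_i$ to $q_i$ by a minimizing geodesic parametrized on $[0,1]$. In the product of copies of $\mathcal X$, the set where two given coordinates agree has codimension $n\ge2$. So after a $C^1$-small perturbation with fixed endpoints, no two paths occupy the same point at the same time. The paths stay in $C'$ and have speed at most $\operatorname{diam}C+2$.

For a small $r<\min_iR_i$, define smooth centers $c_i(\tau)$ and radii $r_i(\tau)$ as follows.

- On $[0,L/2]$, the center is $p_i$ and the radius decreases from $R_i$ to $r$.
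- On $[L/2,L]$, the radius is $r$ and the center follows its path. All paths use the same reparametrization.
- On $[L,\Theta]$, the radius is $r$ and the center is $q_i$.

Our choice of $L$ allows $|c_i'|+|r_i'|\le\kappa/k$. Take $r$ so small that:

(a) at each $\tau$, the balls $\bar B(c_i(\tau),r_i(\tau))$ are disjoint;

(b) every $(x,u)$ with $x\in B(q_i,2r)$ and $|u-w_i(x)|\le r$ lies in the target of ball $i$;

(c) for all $\theta\in\mathcal T_k$ and $s\in[a,b-L]$, the $\sigma$ for which the trajectory from $(\sigma,s)$ with $h=0$ meets $\bigcup_iB(q_i,2r)$ at a speed in $[a,s]$ have measure at most $\varepsilon$.

To obtain (c), recall that $|x'|\le2k$. A trajectory that meets $B(q_i,2r)$ lies in $B(q_i,4kr)$ at one of the speeds $s,s-r,s-2r,\dots$ in $[a,s]$. By Lemma III.1, each such event has measure $O(r^n)$. Their union has measure $O(r^{n-1})$, uniformly in $\theta$ and $s$. This tends to zero with $r$, because $n\ge2$.

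Put $D_i(x,\tau)=\operatorname{dist}(x,c_i(\tau))-r_i(\tau)$. Choose $m\in(0,r/4)$ so that the tubes $\{D_i\le4m\}\subset\mathcal X\times[0,\Theta]$ are disjoint. We now work in one tube and drop its index.

**Step 4: a confining direction field.** The tube is a ball times an interval, so it carries a smooth orthonormal frame of $T\mathcal X$. We use this frame to identify tangent spaces with $\mathbb R^n$.

On the shell $\{0\le D\le4m\}$, the field $\nu=\nabla_xD$ is smooth and of unit length. Extend $-\nu/2$ to a smooth field $F$ on the tube with $|F|\le1/2$. For a small $\eta>0$, put

$$e(x,\tau)=U\big(F(x,\tau),\tau/\eta\big).$$

*Claim.* For small $\eta$ and all $\beta\in[1/k,k]$, any curve in the tube that satisfies $|\beta x'-e|\le2\kappa$ and starts with $D\le m$ keeps $D<2m$.

Indeed, $|\partial_\tau D|\le\kappa/k\le\kappa/\beta$, so on the shell

$$\beta D'\le\langle e,\nu\rangle+3\kappa .$$

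By (8), we can write

$$\langle U(-\nu/2,\vartheta),\nu\rangle=g(x,\tau)+\partial_\vartheta\Xi(x,\tau,\vartheta),$$

where $g\le-4\kappa$ and $\Xi$ is smooth and periodic in $\vartheta$. Since $|x'|\le2k$,

$$\frac{d}{d\tau}\Big[\beta D-\eta\,\Xi(x,\tau,\tau/\eta)\Big]\le-\kappa+O(\eta)\le0$$

for small $\eta$. During any stay in the shell, $D$ therefore grows by at most $2k\eta\max|\Xi|$. This is less than $m$ for small $\eta$, which proves the claim. Fix such an $\eta$.

Put $\tau_*=m/(3k)$. Along solutions of (4), $D$ is $3k$-Lipschitz, so it changes by at most $m$ over any interval of length $\tau_*$.

Modify $e$ on $[\Theta-\tau_*,\Theta]$, keeping it smooth and of unit length, so that $e(x,\Theta)=w(x)$. This is possible because any two maps from a ball to the connected sphere $S^{n-1}$ are homotopic.

**Step 5: the layer.** Let $\zeta(x,\tau)\in[0,1]$ be smooth, equal to one where $D\le3m$, and supported where $D<4m$. Let $\chi(\tau)\in[0,1]$ be smooth, compactly supported in $(0,\Theta)$, and equal to one on $[\tau_0,\Theta-\tau_0]$. Define

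$$h(x,v)=\Gamma\,\zeta\chi\,\big(\langle e,v\rangle v-|v|^2e\big),\qquad\tau=b-|v| .$$

This is a smooth layer, compactly supported in $\{a<s<b\}$. It remains to choose $\tau_0$ and the gain $\Gamma$.

Let $y=\langle e,u\rangle$. As long as $D\le3m$, equation (4) and the bound $\rho\le2k$ give

$$y'\ge\frac{\Gamma\chi}{2k}(1-y^2)-K,$$

where $K$ is independent of $\theta\in\mathcal T_k$, $\Gamma$ and $\tau_0$. We make three choices, in order.

1. Choose $\alpha>0$ with $2\sqrt\alpha\le\min\{\kappa,r\}$. Add to $N$ the points over the initial ball with $\langle e(x,0),u\rangle<-1+2\alpha$. Take $\alpha$ so small that these additions, summed over all tubes, have measure at most $\varepsilon/2$.
2. Choose $\tau_0\in(0,\tau_*/2)$ with $K\tau_0\le\alpha$.
3. Choose $\Gamma$ so that $y'\ge2/\tau_0$ whenever $\chi=1$ and $|y|\le1-\alpha$.

Consider a trajectory that starts over the initial ball and outside $N$. As long as $D\le3m$, these choices give

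- $y\ge-1+\alpha$ at $\tau_0$,
- $y\ge1-\alpha$ on $[2\tau_0,\Theta-\tau_0]$,
- $y\ge1-2\alpha$ on $[\Theta-\tau_0,\Theta]$.

Thus $|u-e|\le\min\{\kappa,r\}$ for $\tau\ge\tau_*$. Since $s\ge a_k$, we also have $|\beta/\rho-1|\le2k^2/s\le\kappa$. Hence $|\beta x'-e|\le2\kappa$ for $\tau\ge\tau_*$.

Initially $D\le0$, so $D\le m$ up to $\tau_*$. The claim gives $D<2m$ up to $\Theta-\tau_*$, and then $D<3m$ up to $\Theta$. So the trajectory never reaches $D=3m$, and all these estimates hold throughout.

At $\tau=\Theta$ we have $\operatorname{dist}(x,q)<r+3m<2r$ and $|u-w(x)|\le r$. By (b), the trajectory is in its target. Summing the layers of the disjoint tubes proves the first assertion of Proposition III.3.

At speeds up to $b-L$, the support of the layer lies over $\bigcup_iB(q_i,2r)$. A trajectory agrees with the one for $h=0$ until it first meets that support. So (c) proves the second assertion. ∎
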